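\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\renewcommand\epsilon\varepsilon
\renewcommand\theta\vartheta
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hf}{h_{\mathrm{fit}}}
\newcommand{\hl}{h_{\mathrm{luck}}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{Luck, Fitness and Condensation in\\ a Latent Attribute Network with Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boldi, Crimaldi and Monti proposed a network in which nodes copy latent attributes from their predecessors, preferring those of high fitness, and are linked according to the attributes they share. They argued that young nodes can compete for links, and they found power laws by simulation. We determine the phases of this network when the attribute intensity $\alpha$ diverges with the number $n$ of nodes and $\ln n/\alpha\to b$. We assume linearly many edges, a sigmoid link of finite slope in the number of shared attributes, an attribute growth exponent $\beta\in[0,1]$, and i.i.d.\ fitness parameters that are bounded away from zero and have finite variance.

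There is an explicit critical value $b_c$, a function of the fitness sequence, which is positive if and only if the fitness is not constant. For $b<b_c$, finitely many nodes selected by the fitness sequence take a positive fraction of all edges and create a giant component. For $b>b_c$, almost all nodes are isolated. For finite $b>b_c$, the comparison of two explicit exponents, when they differ, decides whether the largest hub is selected by the fitness sequence or has a uniform arrival time; both cases occur when $b_c>0$. Under a second explicit inequality, valid for all large $b$, the empirical degree distribution of the non-isolated nodes converges to a Sibuya law, a power law with exponent in $(1,2)$.\\

\noindent{\em keywords:} Complex network, attribute matrix, Indian Buffet process, fitness, condensation, power law
\end{abstract}

\section{Introduction}

Networks of very different origin have many nodes of small degree and a few hubs, and a model for them should explain where the hubs come from. Under preferential attachment~\cite{BA} they are the oldest nodes. Bianconi and Barab\'asi~\cite{BB} multiplied the attractiveness of each node by a random fitness. They predicted a \emph{fit-get-richer} phase and, for suitable fitness distributions, a Bose--Einstein condensation in which a winner takes a positive fraction of the links. The transition was established in~\cite{BCDR,DO}. The winner proved more elusive: when the fitness distribution is regularly varying at its maximum, no single node holds a positive fraction of the links~\cite{DMM}, although this can happen under other attachment rules~\cite{FJ}.

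A second line of research explains links by latent attributes, with no reference to current degrees. Here power laws are delicate. Multiplicative attribute graphs, which use order $\ln n$ attributes, have log-normal degrees in their basic version and give power laws for specially tuned parameters~\cite{KL}. Stochastic Kronecker graphs do not give power laws~\cite{SPK}. In the threshold graph of~\cite{CCDM} the degree of a given node has a power-law limit, but the empirical degree distribution does not converge to that limit~\cite{MP}. Thresholding correlated Gaussian data gives heavy-tailed degrees, which are reported in~\cite{Cantwell} not to follow a power law. Sparse graphex models do have power laws, which they inherit from a regular variation assumption on their kernel~\cite{CPR}.

Boldi, Crimaldi and Monti~\cite{BCM} joined the two lines. Building on the weighted Indian Buffet process of~\cite{BCPR}, they let the fitness act only on the copying of attributes, while edges depend only on the attributes. Their theorems, like those of~\cite{BCPR}, concern numbers of attributes. Their two main claims about the graph are that fitness allows young nodes to compete for links and that the degrees follow a power law. These rest on an informal argument and on simulations.

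We determine when the two claims hold for the feature/feature graph simulated in~\cite{BCM}, with $\beta\in[0,1]$, a sigmoid of finite slope and $\kappa n$ expected edges. The fitness parameters $R_i$ satisfy the assumptions of~\cite{BCM}. If the attribute intensity $\alpha$ stays bounded, all moments of the degrees stay bounded (Remark~\ref{rem:bounded}). We therefore let $\alpha\to\infty$ with $\ln n/\alpha\to b\in[0,\infty]$. This scale is that of the simulations, where $\alpha\in\{3,10\}$ and $\ln n\approx7.6$. We prove the following, for almost every fitness sequence.
\begin{enumerate}
\item \emph{Any competition produces condensation} (Theorems~\ref{th:score} and~\ref{th:cond}). Each node has an explicit critical value of $b$. The largest of these values, $b_c$, is positive exactly when the fitness is not constant. The nodes whose critical value exceeds $b$ absorb $n-o(n)$ edges each, in decreasing order of that value, as long as the $\kappa n$ edges last. Up to an error that vanishes as $i\to\infty$, the critical value of node $i$ is positive if and only if $R_i>E[R_1^2]/E[R_1]$.

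\item \emph{Without condensation, fitness competes with luck} (Theorem~\ref{th:hub}). For $b_c<b<\infty$ the maximum degree is $\exp\{\alpha(\max(\hf,\hl)+o(1))\}$, for two explicit exponents. If $\hf>\hl$, the largest hub lies in a finite set determined by the fitness sequence. If $\hf<\hl$, it is asymptotically a uniformly chosen node, so neither age nor fitness helps.

\item \emph{An exact power law emerges} (Theorem~\ref{th:deg}). For $b>b_c$ almost all nodes are isolated. If moreover $\hf+J<b$, for a third explicit exponent $J$, the fraction of non-isolated nodes that have degree $d$ converges to
\[
\frac{\tau\,\Gamma(d-\tau)}{\Gamma(1-\tau)\,d!}\sim\frac{\tau}{\Gamma(1-\tau)}\,d^{-1-\tau},
\]
the Sibuya law~\cite{Sibuya}, where $\tau\in(0,1)$ solves a variational problem. If instead $\hf+J>b$, almost all non-isolated nodes hang from finitely many hubs.
\end{enumerate}
With non-constant fitness each of these alternatives occurs on an interval of values of $b$. With constant fitness, every finite $b>0$ gives a uniformly placed hub and the power law (Proposition~\ref{prop:phases}). In contrast with the Bianconi--Barab\'asi model, condensation needs no condition on the shape of the fitness distribution, and it produces actual winners.

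The proofs use the classical tools of exponential tilting and Gibbs conditioning (see~\cite{DZ}). Two further steps are needed. The rows of the attribute matrix are neither independent nor exchangeable, so we couple them with conditionally independent rows, with an error that stays small even relative to exponentially rare events. Also, an exact degree law requires more than large deviation estimates. We obtain it by switching one rare attribute on and off.

Section~\ref{sec:matrix} recalls the attribute matrix and studies the effect of the fitness on overlaps. Section~\ref{sec:graph} defines the graph and the exponents. Section~\ref{sec:tools} develops the coupling and the tail estimates. The main theorems are in Section~\ref{sec:phases}; their statements need only Sections~\ref{sec:matrix} and~\ref{sec:graph}. Section~\ref{sec:concl} lists what remains open.

\section{The attribute matrix and the scores of the nodes}\label{sec:matrix}

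Fix $\alpha>0$ and $\beta\in[0,1]$. The fitness parameters $R_1,R_2,\dots$ are i.i.d., with $R_i\ge v>0$ and $E[R_1^2]<\infty$. Set
\[
S_i=\sum_{j\le i}R_j,\qquad \gamma_i=\frac{R_i}{S_i},\qquad \ell_1=1,\quad \ell_{i+1}=S_i^{\beta-1},\qquad R^*=\frac{E[R_1^2]}{E[R_1]}.
\]
We write $Z_{ik}=1$ if node $i$ has attribute $k$, and $Z_{ik}=0$ otherwise. Node $i$ brings a Poi$(\alpha\ell_i)$ number of new attributes. It also adopts each existing attribute $k$, independently, with probability $P_{i-1}(k)$, where
\[
P_i(k)=\frac1{S_i}\sum_{j\le i}R_jZ_{jk}.
\]
\emph{From now on we condition on the fitness sequence.} Every statement holds for almost every realization of it. The positive constants $c,C$ may depend on this realization and may change from line to line.

An attribute born at time $j$ has a column $(z_i)$ and frequencies $(P_i)$. Both vanish before time $j$, we have $z_j=1$, and $P_i=(1-\gamma_i)P_{i-1}+\gamma_iz_i$. From time $j$ on, $(P_i)$ is a bounded martingale; call its limit $p$. Let $\mu_j$ be the law of such a column and put $\mu=\sum_j\ell_j\mu_j$. Different attributes evolve independently, so the columns of $Z$ form a Poisson process with intensity $\alpha\mu$. The measure $\mu$ does not depend on $\alpha$. We write $\mu[f]$ for $\int f\,d\mu$.

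Define the \emph{score} of node $i$ and the \emph{reference score} by
\[
q_i=\mu[z_ip],\qquad q=\mu[p^2].
\]
By the martingale property, $q_i=\mu[z_iP_i]=\mu[z_iz_j]$ for $j>i$. Hence the overlap of two nodes satisfies
\begin{equation}\label{eq:poi}
w_{ij}=\sum_kZ_{ik}Z_{jk}\sim\mathrm{Poi}(\alpha q_i)\qquad(i<j).
\end{equation}

\subsection{Theoretical results regarding the scores}

Let $Q_i=\mu[P_i^2]$, with $Q_0=0$, and $V_i=\ell_i+\mu[P_{i-1}]-Q_{i-1}>0$. The first assertion below computes $q_i$ recursively from $R_1,\dots,R_i$.

\begin{lemma}\label{lem:mu}
\begin{itemize}
\item[a)] $\mu[P_i]=\sum_{j\le i}\ell_j\gamma_j$, \ $Q_i=Q_{i-1}+\gamma_i^2V_i$ \ and \ $q_i=Q_{i-1}+\gamma_iV_i$.
\item[b)] $V_i\le\mu[z_i]=O(\ln i)$, \ $q_i\to q<\infty$, and, for $j>i$,
\[
\mu[(P_j-P_i)^2]\le\mu[(p-P_i)^2]=q-Q_i=O(i^{-1}\ln i).
\]
\item[c)] $\mu(0<p<\epsilon)=\infty$ for every $\epsilon>0$.
\end{itemize}
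\end{lemma}

\begin{proof}
A column born at time $j\le i$ has $E[P_i]=\gamma_j$. If it was born before $i$ and $P=P_{i-1}$, the conditional means of $P_i^2$ and $z_iP_i$ are $P^2+\gamma_i^2P(1-P)$ and $P^2+\gamma_iP(1-P)$. If it is born at time $i$, these variables equal $\gamma_i^2$ and $\gamma_i$. This proves a).

The $\ell_j$ are bounded and $\gamma_j\le\ln(S_j/S_{j-1})$ for $j\geq 2$, so $\mu[z_i]=\ell_i+\mu[P_{i-1}]=O(\ln i)$. The strong laws for $R_j$ and $R_j^2$ and summation by parts give
\begin{equation}\label{eq:tails}
\sum_{j\ge i}\gamma_j^2\sim\frac{R^*}{S_i},\qquad \sum_{j\ge i}\gamma_j^2\ln j\sim\frac{R^*\ln i}{S_i}.
\end{equation}
The increments of $(P_i)$ are orthogonal in $L^2(\mu)$, with squared norms $\gamma_i^2V_i$, and $\gamma_iV_i\to0$ by \eqref{eq:tails}. Assertion b) follows.

Finally, $\mu_j[p]=\gamma_j\ge v/S_j$, and so
$\mu_j[p^2]\le\gamma_j^2+\gamma_j\sum_{i>j}\gamma_i^2\le C\gamma_j^2$.
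By the Cauchy--Schwarz inequality, $\mu_j(p>0)\ge1/C$. Since $\beta\ge0$ we have $\sum_j\ell_j=\infty$, while $\mu(p\ge\epsilon)\le q/\epsilon^2$. This proves c).
\end{proof}

\begin{theorem}\label{th:score}
The scores have the following properties:
\begin{itemize}
\item[a)] $\displaystyle q_i-q=\frac{V_i}{S_i}\bigl(R_i-R^*+o(1)\bigr)$ as $i\to\infty$;
\item[b)] if $R_1$ is not constant, then $q_i>q$ for infinitely many $i$;
\item[c)] if $R_1$ is constant, then $\mu[z_iF(p)]\le\mu[pF(p)]$ for every $i$ and every measurable $F\ge0$. In particular, $q_i\le q$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mu}, $q_i-q=\gamma_iV_i-\sum_{j\ge i}\gamma_j^2V_j$. If $\beta<1$, then $\mu[p]=\sum_j\ell_j\gamma_j<\infty$ and $V_i\to\mu[p(1-p)]\in(0,\infty)$. If $\beta=1$, then $V_i\sim\sum_{j\le i}\gamma_j\sim\ln i$. In both cases \eqref{eq:tails} gives $\sum_{j\ge i}\gamma_j^2V_j\sim R^*V_i/S_i$, which is a).

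Since $E[R_1(R_1-R^*)]=0$, a non-constant $R_1$ exceeds $R^*+\epsilon$ with positive probability for some $\epsilon>0$. So b) follows from a).

Suppose now that $R_i\equiv r$. The columns born at time $1$ have $z_i=p=1$ and contribute equally to both sides of c). A column born at time $j\ge2$ is a P\'olya urn: $p$ is Beta$(1,j-1)$ and, given $p$, the later entries are i.i.d.\ Bernoulli$(p)$. Under $\ell_j\mu_j$ the variable $p$ therefore has density $f_j(p)=r^{\beta-1}(j-1)^\beta(1-p)^{j-2}$. The case $i=1$ is immediate. For $i\ge2$ we must show that
\[
f_i(p)+p\sum_{2\le j<i}f_j(p)\le p\sum_{j\ge2}f_j(p).
\]
This holds because $f_j(p)\ge(1-p)^{j-i}f_i(p)$ for $j\ge i$.
\end{proof}

\begin{remark}
The relevant level of fitness is thus the size-biased mean $R^*$, and not the mean. The oldest node is always below the reference score, since $q_1=Q_1<q$.
\end{remark}

\section{From the overlaps to the graph}\label{sec:graph}

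Fix $K\in(0,\infty)$ and $\kappa>0$, and let $\phi(y)=1/(1+e^{-Ky})$. This function is increasing and log-concave, and
\begin{equation}\label{eq:phi}
\tfrac12\min(1,e^{Ky})\le\phi(y)\le e^{sy}\quad(0\le s\le K),\qquad \phi'\le K\phi,\qquad|\phi''|\le K\phi'.
\end{equation}
Take i.i.d.\ uniform variables $U_{ij}$, independent of $Z$. The graph $\G(\theta)$ on $\{1,\dots,n\}$ joins $i$ and $j$ when $U_{ij}\le\phi(w_{ij}-\theta)$; its degrees are $D_i(\theta)$. As in~\cite[Section~5]{BCM}, the actual threshold $\theta_n$ is the solution of
\[
\sum_{1\le i<j\le n}\phi(w_{ij}-\theta_n)=\kappa n.
\]
Our network is $\G(\theta_n)$, with degrees $D_i=D_i(\theta_n)$. It has $\kappa n+o_P(n)$ edges. We write ``w.h.p.'' for ``with probability tending to one''.

\begin{remark}\label{rem:bounded}
We have $\phi(-\theta_n)\le2\kappa/(n-1)$, so $\phi(w_{ij}-\theta_n)\le2\kappa e^{Kw_{ij}}/(n-1)$. By \eqref{eq:poi} and H\"older's inequality, the $r$-th factorial moment of any $D_i$ is at most $(2\kappa)^r\exp(\alpha e^{rK}\sup_jq_j)$. For bounded $\alpha$ there is therefore no limiting power law and no hub of polynomial degree.
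\end{remark}

In the rest of the paper we assume that
\[
\alpha=\alpha_n\to\infty,\qquad \frac{\ln n}{\alpha}\to b\in[0,\infty].
\]

\subsection{The exponents}

The variable $s$ always ranges over $[0,K]$. For $u\in[0,1]$ and $t\ge0$ put
\begin{gather*}
g_s(u)=\ln\bigl(1+(e^s-1)u\bigr),\qquad
\sigma_{t,s}(u)=\frac{ue^{tg_s(u)}}{1-u+ue^{tg_s(u)}},\\
\Psi(t,s)=\mu\bigl[\ln\bigl(1-p+pe^{tg_s(p)}\bigr)\bigr],\qquad
\psi(s)=\Psi(1,s)=\mu[g_s(p^2)],\qquad
\psi_i(s)=\mu[z_ig_s(p)].
\end{gather*}
The integrands and their derivatives in $t$ and $s$ are locally uniformly $O(p^2)$ or $O(z_ip)$, so we may differentiate under the integral. The function $\psi$ is strictly convex, with $\psi(0)=0$ and $\psi'(0)=q$. Hence
\[
I(y)=\max_s\{sy-\psi(s)\}
\]
vanishes for $y\le q$ and is an increasing bijection from $[q,\infty]$ onto $[0,\infty]$. Define $x\in[q,\infty]$ and the \emph{critical value} $b_c$ by
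\[
I(x)=b,\qquad b_c=\sup_iI(q_i)<\infty.
\]
By Theorem~\ref{th:score}, \emph{$b_c>0$ if and only if the fitness is not constant.}

For $0<b<\infty$ let $a(s)=sx-b$. Then $a\le\psi$, with equality at a single point $s_1>0$. For large $b$ we have $s_1=K$ and $a(s)=\psi(K)-(K-s)x$. Accordingly, for $b=\infty$ we set $s_1=K$ and $a(K)=\psi(K)$, and \emph{every minimum involving $a$ is restricted to $s=K$}. For $0<b\le\infty$ define
\begin{align*}
h_i&=\min_s\{\psi_i(s)-a(s)\}, & \hf&=\sup_ih_i,\\
J(h)&=-\inf_{t\ge0,\,s}\{\Psi(t,s)-ta(s)-th\}, & J&=J(0),
\end{align*}
and, for $0<b<\infty$,
\[
\hl=\inf_{t>0,\,s}H(t,s),\qquad H(t,s)=\frac{b+\Psi(t,s)}t-a(s).
\]
These quantities will have the following meaning. The nodes that arrive late produce linearly many edges among themselves at a threshold close to $\alpha x$. At that threshold node $i$ has about $e^{\alpha h_i}$ late neighbors. A fraction $e^{-\alpha J(h)}$ of the late nodes have expected degree above $e^{\alpha h}$, and the luckiest of them reaches $e^{\alpha\hl}$.

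\begin{lemma}\label{lem:var}
Let $0<b\le\infty$.
\begin{itemize}
\item[a)] We have $0<J<b$ and $J\le\psi(K)$. The infimum defining $J$ is attained at a point $(\tau,s_0)$ with $0<\tau<1$ and $s_0>0$.
\item[b)] Let $b<\infty$. Then $0<\hl<b$, and $\hl=H(t_*,s_*)$ for some $t_*>1$, $s_*>0$. Moreover $J(\hl)=b$, with minimizer $(t_*,s_*)$. For $0\le h<\hl$ we have $J(h)<b$, with a minimizer satisfying $t>0$, $s>0$.
\item[c)] The functions $\psi_i$ converge uniformly to $\psi_\infty(s)=\mu[pg_s(p)]$, and $\lim_ih_i<0$. If $q_i<x$, then $h_i<b$. In particular, $\hf<b$ whenever $b>b_c$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s>0$, the function $t\mapsto\Psi(t,s)$ is strictly convex and vanishes at $0$. So $\Psi(t,s)-ta(s)$ is non-negative if $t=0$, if $t\ge1$ or if $s=0$, and it is negative if $0<t<1$ and $s=s_1$. For $t\le1$ it is at least $-\psi(K)$.

For $0<u<1$, the function $s\mapsto g_s(u)$ is also strictly convex and vanishes at $0$. This gives $\Psi(t,s)\ge\psi(ts)$ for $t\le1$, and $\Psi(2,s_1/2)<\psi(s_1)$. For finite $b$ we deduce that
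\begin{equation}\label{eq:two}
\Psi(t,s)-ta(s)\ge-(1-t)b\quad(t\le1),\qquad \Psi(2,s_1/2)-2a(s_1/2)<b.
\end{equation}
The first inequality completes the proof of a).

By \eqref{eq:two}, $H\ge b$ for $t\le1$, and $H(2,s_1/2)<b$. Since also $H\ge b-sx$, we may restrict the infimum of $H$ to $t\ge1$ and to $s$ bounded away from $0$. Writing $\mathrm{kl}$ for the relative entropy of two Bernoulli laws, we have
\[
t^2\,\partial_tH=\mu\bigl[\mathrm{kl}(\sigma_{t,s}(p),p)\bigr]-b.
\]
This increases in $t$ and in $s$. For $s>0$ it tends, as $t\to\infty$, to $\mu[\ln(1/p);\,p>0]-b$, which is infinite by Lemma~\ref{lem:mu}. Hence the infimum is attained, and $\hl\ge b/t_*>0$. For $t>0$,
\[
\Psi(t,s)-ta(s)-th=t\bigl(H(t,s)-h\bigr)-b\ge t(\hl-h)-b.
\]
This gives the claim for $h=\hl$. For $0\le h<\hl$ it shows that the infimum defining $J(h)$ is attained. That infimum is at most $-J<0$, so the minimizer has $t,s>0$, and then $J(h)<b$.

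For c), note that $g_s$ is $e^K$-Lipschitz and $g_s(0)=0$. By Lemma~\ref{lem:mu},
\[
\bigl|\psi_i(s)-\mu[z_ig_s(P_{i-1})]\bigr|\le e^K\mu[z_i]^{1/2}\mu[(p-P_{i-1})^2]^{1/2}\to0.
\]
Moreover $\mu[z_ig_s(P_{i-1})]=\mu[P_{i-1}g_s(P_{i-1})]\to\psi_\infty(s)$ uniformly, because $P_i\to p$ in $L^2(\mu)$. By Jensen's inequality, $\psi_\infty(s_1)<\psi(s_1)=a(s_1)$, so $\lim_ih_i<0$. Finally, $\psi_i'(0)=q_i$, so $q_i<x$ implies $h_i<b$.
\end{proof}

Proposition~\ref{prop:tail} will show that $\tau$ is unique. When $\hf>0$, assertion c) shows that
\[
\mathcal H=\{i:h_i=\hf\}
\]
is finite and non-empty, and that $\sup_{i\notin\mathcal H}h_i<\hf$. The next result shows that the alternatives in our theorems all occur.

\begin{proposition}\label{prop:phases}
\begin{itemize}
\item[a)] If $R_1$ is constant, then $\hf<0$ for every $b>0$.
\item[b)] If $R_1$ is not constant, then $\hf>\max(\hl,b-J)$ on some interval $(b_c,b_c+\epsilon)$.
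\item[c)] In either case, $\hf<\min(\hl,b-J)$ for all sufficiently large finite $b$.
\end{itemize}
\end{proposition}

\begin{proof}
In case a), Theorem~\ref{th:score} gives $h_i\le\psi_\infty(s_1)-\psi(s_1)<0$ for all $i$.

For b), take a node $i$ of maximal score. As $b\downarrow b_c$ we have $x\downarrow q_i$, and $\psi_i(s)\ge sq_i$ gives $h_i\ge b-K(x-q_i)\to b_c$. On the other hand, $\hl$ and $b-J$ are upper semicontinuous in $b$, being infima of continuous functions. At $b=b_c$ both are smaller than $b_c$.

For c), note that $\hf\le\sup_i\psi_i(K)-\psi(K)$ for large $b$, while $b-J\ge b-\psi(K)\to\infty$. As $t\to\infty$, the ratio $\Psi(t,K)/t$ increases to $\mu[g_K(p)]$. This limit exceeds $\psi_\infty(K)$. It also exceeds each $\psi_i(K)$, since columns born after $i$ have $z_i=0$. So we can fix $t_1$ with $\Psi(t_1,K)/t_1>\sup_i\psi_i(K)$. For $t\le t_1$ we have $H\ge b/t_1-\psi(K)\to\infty$. For $t\ge t_1$ and large $b$,
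\[
H(t,s)\ge\Psi(t_1,s)/t_1-\psi(K)+(K-s)x.
\]
The minimum of the right-hand side over $s$ tends to $\Psi(t_1,K)/t_1-\psi(K)$ as $b\to\infty$.
\end{proof}

\section{Analysis of the graph by a coupling}\label{sec:tools}

In this section $0<b\le\infty$. Define $x_n>q$ by $I(x_n)=\ln n/\alpha$. A sequence of thresholds is \emph{admissible} if $\theta=\alpha(x_n+o(1))$. In that case, uniformly in $s$,
\begin{equation}\label{eq:adm}
\frac{s\theta-\ln n}{\alpha}=
\begin{cases}a(s)+o(1)&\text{if }b<\infty,\\ \psi(K)-(K-s)x_n+o(1),\quad x_n\to\infty,&\text{if }b=\infty.\end{cases}
\end{equation}

\subsection{Sums of Bernoulli variables}

\begin{lemma}\label{lem:ber}
Let $W=W_n$ be a finite sum of independent Bernoulli variables, and let $G(s)=\ln E[e^{sW}]$. Suppose that $G/\alpha\to\Lambda$ uniformly on $[0,K]$ and that $\theta$ is admissible. Then, for every real $u$,
\begin{equation}\label{eq:ld}
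\frac1\alpha\ln\bigl(nE[\phi(W-\theta+u\alpha)]\bigr)\to\min_s\{\Lambda(s)-a(s)+su\}.
\end{equation}
If $\Lambda-a$ has a unique minimizer $s'$, then
\begin{equation}\label{eq:step}
E[\phi(W-\theta\pm1)]\big/E[\phi(W-\theta)]\to e^{\pm s'}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta'=\theta-u\alpha$ and let $s$ minimize $G(s)-s\theta'$ on $[0,K]$. Write $E_s$ for expectation under the law tilted by $e^{sW}$. Then
\[
E[\phi(W-\theta')]=e^{G(s)-s\theta'}\,E_s\bigl[e^{-s(W-\theta')}\phi(W-\theta')\bigr].
\]
By \eqref{eq:phi}, $\frac12e^{-\chi(y)}\le e^{-sy}\phi(y)\le1$, where $\chi(y)=sy^++(K-s)y^-$. The function $\chi$ is $K$-Lipschitz, and the optimality of $s$ says that $\chi(G'(s)-\theta')=0$. Under $E_s$, the variable $W$ has mean $G'(s)$ and variance at most $e^KE[W]\le e^KG(K)/K=O(\alpha)$. By Jensen's inequality the last expectation is thus $e^{O(\sqrt\alpha)}$. Together with \eqref{eq:adm}, this proves \eqref{eq:ld}.

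Convolution with a Bernoulli law preserves log-concavity of sequences, so $f(j)=\ln E[\phi(W-\theta+j)]$ is concave on $\mathbb Z$. For $u>0$ and $m=\lfloor u\alpha\rfloor$, both $f(1)-f(0)$ and $f(0)-f(-1)$ lie between $(f(m)-f(0))/m$ and $(f(0)-f(-m))/m$. The limit in \eqref{eq:ld} has derivative $s'$ at $u=0$. Letting $n\to\infty$ and then $u\downarrow0$ proves \eqref{eq:step}.
\end{proof}

The lemma holds for every sequence $(W_n)$. Consequently, for large $n$, its conclusions hold within any prescribed error for all $W$ with $\sup_s|G(s)/\alpha-\Lambda(s)|$ small enough.

\subsection{Freezing the frequencies}

Fix $0<\delta<\min(1,b)$, to be taken small, and let $N=\lceil e^{\delta\alpha}\rceil=o(n)$. The nodes $i\le N$ are \emph{early} and the others are \emph{late}. Let $\F$ be the $\sigma$-field of the first $N$ rows. Put $p_k=P_N(k)$, which is zero for attributes born after time $N$.

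For late $j$, generate the adoption of an existing attribute as $Z_{jk}=1\{U'_{jk}\le P_{j-1}(k)\}$, with new i.i.d.\ uniform variables, and set $Y_{jk}=1\{U'_{jk}\le p_k\}$. For early $i$ set $Y_i=Z_i$. Given $\F$, the late rows $Y_j$ are i.i.d.\ with law $\pi=\bigotimes_k\mathrm{Bernoulli}(p_k)$. For a row $Y$ define
\[
G_s(Y)=\sum_kY_kg_s(p_k),\qquad
\lambda(Y,\theta)=n\int\phi(Y\cdot Y'-\theta)\,\pi(dY'),\qquad
\bar\lambda_s(Y)=ne^{G_s(Y)-s\theta}.
\]
Here $G_s(Y)$ is the log-moment generating function of $Y\cdot Y'$, so $\lambda\le\bar\lambda_s$ by \eqref{eq:phi}. Let $\pi_{t,s}$ be $\pi$ tilted by $e^{tG_s}$. It is the product of the laws Bernoulli$(\sigma_{t,s}(p_k))$.

\begin{lemma}\label{lem:env}
\begin{itemize}
\item[a)] $\alpha^{-1}\sum_kp_k^2F(p_k)\toP\mu[p^2F(p)]$ for every continuous $F$ on $[0,1]$.
\item[b)] $\sup_s|G_s(Z_i)/\alpha-\psi_i(s)|\toP0$ for every fixed $i$.
\item[c)] W.h.p.\ $G_s(Z_i)/\alpha\le\psi_i(s)+C\sqrt\delta$ for all $i\le N$ and all $s$, with $C$ independent of $\delta$.
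\end{itemize}
\end{lemma}

\begin{proof}
The variable in a) has mean $\mu[P_N^2F(P_N)]$, which converges by Lemma~\ref{lem:mu}, and variance $O(1/\alpha)$.

The variable $G=G_s(Z_i)$ is a sum over a Poisson process, with terms in $[0,K]$. Since $\mu[z_i|p-P_N|]=O(N^{-1/2}\ln N)$, its mean is $\alpha(\psi_i(s)+o(1))$, uniformly in $i\le N$ and $s$. The exponential formula gives $E[e^{u(G-E[G])}]\le e^{Cu^2\alpha}$ for $|u|\le1$. With $u=\sqrt\delta$, the probability that $G>E[G]+(C+2)\sqrt\delta\,\alpha$ is at most $e^{-2\delta\alpha}$. A union bound proves c) on a grid of values of $s$ of mesh $\sqrt\delta$, and small values of $|u|$ prove b) on any finite grid. Both extend to all $s$, because $G_s$ increases in $s$ and $0\le\psi_i'\le e^K\sup_jq_j$.
\end{proof}

The \emph{frozen graph} $\widetilde\G(\theta)$ is defined like $\G(\theta)$, with the same $U_{ij}$ and with $\tilde w_{ij}=Y_i\cdot Y_j$ in place of $w_{ij}$. Call a pair \emph{doubtful} if $w_{ij}\ne\tilde w_{ij}$ and $U_{ij}\le\phi(\max(w_{ij},\tilde w_{ij})-\theta)$. The two graphs agree on all other pairs. Let $B_i$ be the number of late nodes that form a doubtful pair with $i$.

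\begin{lemma}\label{lem:doubt}
Fix $s$, $t>0$, an integer $r\ge t$ and a node $i_0$. On an event of $\F$ whose probability tends to one, the following hold for all $\theta$ and all $L\ge r$:
\begin{gather}
\sum_{N<i\le n}P(B_i\ge L\mid\F)\le N^{-t/(4r)}L^{-t}\,n\,\pi[\bar\lambda_s^t],\label{eq:B1}\\
\sum_{N<i\le n}E[B_i\mid\F]\le N^{-1/4}n\,\pi[\bar\lambda_s],\qquad E[B_{i_0}\mid\F]\le N^{-1/4}\bar\lambda_s(Z_{i_0}).\label{eq:B2}
\end{gather}
\end{lemma}

\begin{proof}
Mark each column with its frozen entries $y_i$, and put $\xi_{ij}=|z_iz_j-y_iy_j|$. We first show that, uniformly in $i<j$ with $j$ late,
\begin{equation}\label{eq:xi}
\mu[\xi_{ij}]=O(N^{-1/2}\ln N).
\end{equation}
If $i$ is early, then $\mu[\xi_{ij}]=\mu[z_i|P_{j-1}-P_N|]$. If $i$ is late, then $\xi_{ij}\le z_i|z_j-y_j|+y_j|z_i-y_i|$, and so
\[
\mu[\xi_{ij}]\le\mu\bigl[z_i|P_{j-1}-P_{i-1}|\bigr]+\mu\bigl[(P_{i-1}+P_N)|P_{i-1}-P_N|\bigr].
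\]
In both cases \eqref{eq:xi} follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:mu}.

Let $\Xi_{ij}$ be the sum of $\xi_{ij}$ over all columns, and $\Delta_{ij}=E[\Xi_{ij}\mid\F,Y_i]$. Take distinct late nodes $j_1,\dots,j_r\ne i$, and put $\tilde w=\sum_l\tilde w_{ij_l}$ and $\Xi=\sum_l\Xi_{ij_l}$. Given all the rows, the probability that the $r$ pairs are doubtful is at most
\[
e^{s\tilde w-rs\theta}e^{K\Xi}1\{\Xi\ge1\}\le e^{s\tilde w-rs\theta}\bigl(e^{(K+1)\Xi}-1\bigr).
\]
Condition on $\F$ and $Y_i$. The columns born by time $N$ are independent, and the others form an independent Poisson process. Each column contributes an integer at most $r$ to $\tilde w$ and to $\Xi$. Let $m_k$ be the mean contribution of an old column $k$ to $\Xi$. Its factor in the mean of $e^{s\tilde w+(K+1)\Xi}$ is at most $e^{rY_{ik}g_s(p_k)}(1+Cm_k)$. By the exponential formula, the new columns give a factor at most $e^{Cm}$, where $m$ is their total mean contribution to $\Xi$. The mean of $e^{s\tilde w}$ is exactly $e^{rG_s(Y_i)}$. The conditional probability that all $r$ pairs are doubtful is therefore at most
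\[
\bigl(\bar\lambda_s(Y_i)/n\bigr)^r\bigl(e^{C\sum_l\Delta_{ij_l}}-1\bigr).
\]
Summing over $j_1,\dots,j_r$ and using the convexity of the exponential, we obtain
\begin{equation}\label{eq:fact}
E\bigl[B_i(B_i-1)\cdots(B_i-r+1)\mid\F,Y_i\bigr]\le\bar\lambda_s(Y_i)^r\rho_i,\qquad
\rho_i=\frac1n\sum_{\substack{N<j\le n\\ j\ne i}}\bigl(e^{Cr\Delta_{ij}}-1\bigr).
\end{equation}

Suppose that $i$ is late and that, given $\F$, the row $Y_i$ is drawn from $\pi_{t,s}$ instead of $\pi$. Without conditioning on $\F$, the variable $\Delta_{ij}$ is then a constant plus a Poisson sum with terms in $[0,1]$. The tilt has density at most $e^{tK}$ in each coordinate, so the mean of $\Delta_{ij}$ is at most $e^{tK}\alpha\mu[\xi_{ij}]$. The exponential formula and \eqref{eq:xi} give $E[\pi_{t,s}[\rho_i]]=O(\alpha N^{-1/2}\ln N)$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:rho}
\frac1n\sum_{N<i\le n}\pi_{t,s}[\rho_i]\le N^{-1/3}.
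\end{equation}
The same argument without a tilt gives $\rho_{i_0}\le N^{-1/3}$ w.h.p. The case $r=t=1$ now yields \eqref{eq:B2}. In general, \eqref{eq:fact} gives
\[
P(B_i\ge L\mid\F,Y_i)\le\min\bigl\{1,(r\bar\lambda_s/L)^r\rho_i\bigr\}\le(r\bar\lambda_s/L)^t\rho_i^{t/r}.
\]
Since $\pi[\bar\lambda_s^t\rho_i^{t/r}]=\pi[\bar\lambda_s^t]\,\pi_{t,s}[\rho_i^{t/r}]$, the bound \eqref{eq:B1} follows from \eqref{eq:rho} and Jensen's inequality.
\end{proof}

\noindent\textbf{Convention.} To prove convergence in probability, it suffices to prove it along a further subsequence of any subsequence. We may therefore assume that Lemmas~\ref{lem:env} and~\ref{lem:doubt} hold almost surely for large $n$, the latter for the countably many parameter values that we use. \emph{We then condition on $\F$} and regard the $p_k$ and the early rows as deterministic.

For admissible $\theta$ (and $s=K$ if $b=\infty$), Lemma~\ref{lem:env}\,a) gives
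\begin{equation}\label{eq:mom}
\pi[\bar\lambda_s^t]=\exp\bigl\{\alpha(\Psi(t,s)-ta(s)+o(1))\bigr\}.
\end{equation}
Put $\Lambda_{t,s}(s')=\mu[\sigma_{t,s}(p)g_{s'}(p)]$. The same lemma, Bernstein's inequality and monotonicity in $s'$ show that for each $\epsilon>0$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:conc}
\pi_{t,s}\Bigl(\sup_{s'}|G_{s'}(Y)/\alpha-\Lambda_{t,s}(s')|>\epsilon\Bigr)\le e^{-c\alpha}.
\end{equation}

\subsection{The early nodes and the threshold}

\begin{lemma}\label{lem:early}
Let $\theta$ be admissible.
\begin{itemize}
\item[a)] For $h\ge0$ and large $n$, \ $\sum_{i\le N:\,h_i\le h}\bigl(1+E[D_i(\theta)]\bigr)\le e^{\alpha(h+C\sqrt\delta)}$, with $C$ independent of $\delta$.
\item[b)] If $i$ is fixed and $h_i>\delta$, then $\alpha^{-1}\ln D_i(\theta)\toP h_i$.
\end{itemize}
\end{lemma}

\begin{proof}
For early $i$ and late $j$, the variables $w_{ij}$ and $\tilde w_{ij}$ have the same law, because the old columns are independent and $P(Z_{jk}=1)=p_k$. So $E[D_i(\theta)]\le N+\min_s\bar\lambda_s(Z_i)$, and a) follows from Lemma~\ref{lem:env}\,c) and \eqref{eq:adm}.

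In $\widetilde\G(\theta)$, the number of late neighbors of $i$ is binomial. Its mean is $e^{\alpha(h_i+o(1))}$ by Lemmas~\ref{lem:ber} and~\ref{lem:env}\,b). It differs from $D_i(\theta)$ by at most $N+B_i$. This is exponentially smaller, by \eqref{eq:B2} with $s$ a minimizer of $\psi_i-a$.
\end{proof}

Let $m(\theta)=\pi[\lambda(\cdot,\theta)]$ and define $\hat\theta$ by $m(\hat\theta)=2\kappa$. Let $T(\theta)=\sum_{N<i<j\le n}\phi(w_{ij}-\theta)$.

\begin{lemma}\label{lem:thr}
The sequence $\hat\theta$ is admissible, and $T(\alpha y)=o_P(n)$ for every $y>x$. There are $\epsilon_n\to0$ such that, with $\theta_\pm=\hat\theta\pm\epsilon_n$, w.h.p.\ $\theta_n\ge\theta_-$. If $b>b_c$ and $\delta$ is small enough, they can be chosen so that w.h.p.\ also $\theta_n\le\theta_+$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ber} to the overlap of two independent rows with law $\pi$, for which $\Lambda=\psi$. The limit in \eqref{eq:ld} has the sign of $u$, so $\hat\theta$ is admissible. By \eqref{eq:step}, $m(\theta+1)/m(\theta)\to e^{-s_1}<1$ for every admissible $\theta$. Moreover $\phi(y)-\phi(y-1)\le e^K\phi'(y)$ by \eqref{eq:phi}. Hence, for large $n$,
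\begin{equation}\label{eq:slope}
m'(\theta)\le-c\,m(\theta)\qquad\text{for }|\theta-\hat\theta|\le1.
\end{equation}

We claim that, for fixed $u$ and $\theta=\hat\theta+u$,
\begin{equation}\label{eq:mass}
T(\theta)=\tfrac12n\,m(\theta)+o_P(n).
\end{equation}
Note that $m(\theta)$ is bounded. Replacing $w_{ij}$ by $\tilde w_{ij}$ changes $T(\theta)$ by at most $\sum_{i>N}E[B_i]$ in $L^1$. This is $o(n)$ by \eqref{eq:B2} and \eqref{eq:mom} with $s=s_1$. The modified sum is a $U$-statistic with mean $\frac12nm(\theta)+o(n)$ and variance at most $n\,m(\theta)+n\,\pi[\lambda^2]$. We have $\pi[\lambda^2]=o(n)$ by \eqref{eq:mom}: use $s=s_1/2$ and \eqref{eq:two} if $b<\infty$, and $s=K$ if $b=\infty$. This proves \eqref{eq:mass}.

For integer $u$ we have $m(\hat\theta+u)\to2\kappa e^{-s_1u}$. Since $T$ is decreasing, $T(\alpha y)=o_P(n)$ for $y>x$. By \eqref{eq:slope} and \eqref{eq:mass}, for every $\epsilon>0$ there is $c>0$ such that w.h.p.
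\[
T(\hat\theta-\epsilon)>\kappa n,\qquad T(\hat\theta+\epsilon)<(\kappa-c)n.
\]
The first inequality gives $\theta_n\ge\hat\theta-\epsilon$. If $b>b_c$, then $\hf<b$. For small $\delta$, Lemma~\ref{lem:early}\,a) then shows that the edge probabilities of the pairs with an early endpoint sum to $o_P(n)$ at the threshold $\hat\theta+\epsilon$. So $\theta_n\le\hat\theta+\epsilon$. Finally, let $\epsilon$ decrease to zero slowly.
\end{proof}

From now on $\lambda(Y)=\lambda(Y,\hat\theta)$. By \eqref{eq:phi}, $\lambda(Y,\theta_\pm)/\lambda(Y)\to1$ uniformly in $Y$.

\subsection{The tail of the expected degree}

Let $A(y)=\pi(\lambda>y)$. The following result is the source of the power laws.

\begin{proposition}\label{prop:tail}
Let $h=0$, or let $b<\infty$ and $0\le h\le\hl$. Let $(t,s)$, with $t,s>0$, be a minimizer in the definition of $J(h)$. Then, for every sequence $y_n=e^{\alpha(h+o(1))}$ and every $u>0$,
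\[
A(y_n)=e^{-\alpha(J(h)+o(1))},\qquad \frac{A(uy_n)}{A(y_n)}\to u^{-t}.
\]
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda_{t,s}$ and $\sigma=\sigma_{t,s}$. At the point $(t,s)$ we have $\partial_t\Psi=\Lambda(s)$ and $\partial_s\Psi=t\Lambda'(s)$. Since $\Lambda$ is strictly convex, the optimality conditions say that
\begin{equation}\label{eq:kkt}
\Lambda(s)-a(s)=h,\qquad\Lambda'(s)\le x,\qquad s\text{ is the unique minimizer of }\Lambda-a.
\end{equation}

\emph{Exponential order.} For any set $\mathcal E$ of rows, \eqref{eq:mom} gives
\begin{equation}\label{eq:gibbs}
\pi(\mathcal E\cap\{\lambda>y_n\})\le y_n^{-t}\,\pi[\bar\lambda_s^t;\mathcal E]=e^{-\alpha(J(h)+o(1))}\,\pi_{t,s}(\mathcal E).
\end{equation}
This contains the upper bound on $A(y_n)$. For the lower bound take $t'>t$. Then $\Lambda_{t',s}>\Lambda$ on $(0,K]$, and for finite $b$ the value of $\Lambda_{t',s}-a$ at $0$ is $b>h$. So $\min(\Lambda_{t',s}-a)>h$. By \eqref{eq:conc} and Lemma~\ref{lem:ber}, $\pi_{t',s}(\lambda>y_n)\to1$. Undoing the tilt, and using \eqref{eq:conc} again, we get
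\[
\liminf_n\alpha^{-1}\ln A(y_n)\ge\Psi(t',s)-t'\Lambda_{t',s}(s).
\]
As $t'\downarrow t$, the right-hand side tends to $-J(h)$.

Call $\mathcal E$ \emph{negligible} if $\pi_{t,s}(\mathcal E)\le e^{-c\alpha}$ for some $c>0$. By \eqref{eq:gibbs}, such a set satisfies $\pi(\mathcal E\mid\lambda>y_n)\to0$ for every sequence $y_n$ as in the statement.

\emph{Switching one attribute.} Let $p_0\in(0,1)$ belong to the support of the distribution of $p$ under $\mu$, and put $\omega=e^{g_s(p_0)}>1$. Fix a small $\epsilon>0$. Let $\mathcal K$ be the set of attributes with $p_k$ in a small open interval around $p_0$. By Lemma~\ref{lem:env}\,a), $|\mathcal K|\ge c\alpha$. Write $Y^{k,0}$ and $Y^{k,1}$ for the row $Y$ with its $k$-th entry set to $0$ and to $1$. Then
\[
\lambda(Y^{k,1},\hat\theta)=(1-p_k)\lambda(Y^{k,0},\hat\theta)+p_k\lambda(Y^{k,0},\hat\theta-1).
\]
If the interval is small enough, every row outside a negligible set has the following two properties:
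\begin{itemize}
\item[(i)] the fraction of $k\in\mathcal K$ with $Y_k=1$ is within $\epsilon$ of $\sigma(p_0)$;
\item[(ii)] for every $k\in\mathcal K$, the ratio $\lambda(Y^{k,1})/\lambda(Y^{k,0})$ is within $\epsilon$ of $\omega$.
\end{itemize}
Property (i) follows from Hoeffding's inequality. Property (ii) follows from \eqref{eq:conc}, \eqref{eq:kkt} and \eqref{eq:step}, since changing one entry changes $G_{s'}(Y)$ by at most $K$.

Consider the pairs $(Y,k)$ with $k\in\mathcal K$, $Y_k=0$, $\lambda(Y)>y_n$ and $Y$ satisfying (ii). Switching on the entry $k$ maps them injectively to pairs with $Y_k=1$ and $\lambda>(\omega-\epsilon)y_n$. It multiplies the $\pi$-mass by $p_k/(1-p_k)$. Counting the pairs on both sides by means of (i), we obtain, for large $n$,
\[
(1-C\epsilon)\frac{p_0}{1-p_0}\bigl(1-\sigma(p_0)\bigr)A(y_n)\le\sigma(p_0)\,A\bigl((\omega-\epsilon)y_n\bigr),
\]
with $C$ independent of $\epsilon$. Switching an entry off, starting from rows with $\lambda>(\omega+\epsilon)y_n$, gives the corresponding reverse inequality. The odds of $\sigma(p_0)$ are $\omega^t$ times those of $p_0$, so the two inequalities read
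\[
\frac{A((\omega-\epsilon)y_n)}{A(y_n)}\ge(1-C\epsilon)\omega^{-t},\qquad
\frac{A((\omega+\epsilon)y_n)}{A(y_n)}\le(1+C\epsilon)\omega^{-t}.
\]

Given $u>1$, choose an integer $j\ge1$ with $\omega^{j-1}<u<\omega^{j+1}$. Iterate the two inequalities, use the monotonicity of $A$, and let $\epsilon\downarrow0$. All limit points of $A(uy_n)/A(y_n)$ then lie in $[\omega^{-(j+1)t},\omega^{-(j-1)t}]$. By Lemma~\ref{lem:mu}\,c) we can let $p_0\downarrow0$, that is, $\omega\downarrow1$. This proves the claim for $u>1$. For $u<1$, apply it to $uy_n$ and $1/u$.
\end{proof}

\begin{lemma}\label{lem:late}
Let $b<\infty$ and $\delta<\hl$. There are $y_n=e^{\alpha(\hl+o(1))}$ such that $nA(uy_n)\to u^{-t_*}$ for all $u>0$, and
\[
\max_{N<i\le n}|D_i(\theta_\pm)-\lambda(Y_i)|=o_P(y_n).
\]
\end{lemma}

\begin{proof}
Let $y_n=\inf\{y:A(y)\le1/n\}$. By Markov's inequality and \eqref{eq:mom} at $(t_*,s_*)$, we have $A(e^{\alpha h})=o(1/n)$ for $h>\hl$. For $0\le h<\hl$, Proposition~\ref{prop:tail} and $J(h)<b$ give $nA(e^{\alpha h})\to\infty$. So $y_n$ has the stated order. Since $A(y_n)\le1/n<A(uy_n)$ for $u<1$, the ratio limit gives $nA(uy_n)\to u^{-t_*}$ for all $u$. In particular, $\max_{i>N}\lambda(Y_i)=O_P(y_n)$.

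Given $Y_i$, the number of late neighbors of $i$ in $\widetilde\G(\theta_\pm)$ is binomial with mean $(1+o(1))\lambda(Y_i)$. If $\lambda(Y_i)\le Cy_n$, it deviates from its mean by $\epsilon y_n$ with probability at most $2e^{-cy_n}=o(1/n)$. It differs from $D_i(\theta_\pm)$ by at most $N+B_i$, and $N=o(y_n)$. Finally, apply \eqref{eq:B1} at $(t_*,s_*)$ with $r=\lceil t_*\rceil$ and $L=\epsilon y_n$. The probability that some late node has $B_i\ge\epsilon y_n$ is at most $N^{-t_*/(4r)}e^{o(\alpha)}\to0$.
\end{proof}

\section{The phases of the network}\label{sec:phases}

The standing assumptions are those of Sections~\ref{sec:matrix} and~\ref{sec:graph}: $\beta\in[0,1]$, $K$ and $\kappa$ are fixed and finite, $\alpha\to\infty$ and $\ln n/\alpha\to b$. The statements are conditional on the fitness sequence only.

\subsection{Condensation}

\begin{theorem}\label{th:cond}
Let $0\le b<\infty$.
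\begin{itemize}
\item[a)] For every $y\ge x$ with $y>q$, the set $\mathcal W_y=\{i:q_i>y\}$ is finite and
\[
\frac1n\sum_{i\in\mathcal W_y}D_i\toP\min(\kappa,|\mathcal W_y|).
\]
\item[b)] If $b>0$, there is $\eta>0$ such that w.h.p.\ every node with $q_i<x$ has degree at most $n^{1-\eta}$.
\end{itemize}
In particular, w.h.p.\ there is a node of linear degree if $b<b_c$, and there is none if $b>b_c$.
\end{theorem}

\begin{proof}
Since $q_i\to q<y$, the set $\mathcal W_y$ is finite. Increasing $y$ slightly without changing this set, we may assume that $y>x$ and that all scores are at distance at least some $\epsilon>0$ from $y$. Let $T'(\theta)$ be the sum of $\phi(w_{ij}-\theta)$ over the pairs that meet $\mathcal W_y$, and $T''(\theta)$ the sum over the other pairs. We claim that
\begin{equation}\label{eq:split}
T'(\alpha y)=|\mathcal W_y|\,n+o_P(n),\qquad T''(\alpha y)=o_P(n).
\end{equation}
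We use \eqref{eq:poi}, without conditioning on $\F$. If $i\in\mathcal W_y$ and $j>i$, then $E[\phi(w_{ij}-\alpha y)]\to1$, uniformly in $j$. This gives the first claim. If $i\notin\mathcal W_y$ and $j>i$, then, for a small fixed $s>0$,
\[
E[\phi(w_{ij}-\alpha y)]\le\exp\bigl\{\alpha\bigl((y-\epsilon)(e^s-1)-sy\bigr)\bigr\}= e^{-c\alpha}.
\]
For $b=0$ this proves the second claim, since $n^2e^{-c\alpha}\to0$. For $b>0$ take $\delta<c$. The pairs with an early endpoint contribute at most $nNe^{-c\alpha}=o(n)$ to the mean of $T''(\alpha y)$, and the remaining pairs contribute $o_P(n)$ by Lemma~\ref{lem:thr}.

We always have $T'(\theta_n)\le\min(\kappa,|\mathcal W_y|)\,n$. If $\theta_n\le\alpha y$, then $T'(\theta_n)\ge T'(\alpha y)$. If $\theta_n>\alpha y$, then $T'(\theta_n)\ge\kappa n-T''(\alpha y)$. So \eqref{eq:split} gives $T'(\theta_n)/n\toP\min(\kappa,|\mathcal W_y|)$. Given $Z$, the number of edges that meet $\mathcal W_y$ has mean $T'(\theta_n)$ and variance at most $\kappa n$. It differs from $\sum_{i\in\mathcal W_y}D_i$ by a bounded amount. This proves a).

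For b), we have $\G(\theta_n)\subseteq\G(\theta_-)$ w.h.p. By Lemma~\ref{lem:var}, both $\hl$ and $\sup\{h_i:q_i<x\}$ are smaller than $b$. Take $\delta$ small and apply Lemma~\ref{lem:early}\,a) to the early nodes and Lemma~\ref{lem:late} to the late ones.
\end{proof}

\begin{remark}
For $b>0$, the limiting fraction of edges that meet $\mathcal W_x$ is the staircase function
\[
\min\Bigl(1,\ \frac{\#\{i:I(q_i)>b\}}{\kappa}\Bigr).
\]
If $q_i>x$ is the $l$-th largest score and no other node has the same score, then $D_i/n\toP\min(1,(\kappa-l+1)^+)$. With non-constant fitness, Theorem~\ref{th:score} shows that finitely many nodes take almost all the edges once $b$ is small enough. It also shows that arbitrarily late arrivals succeed: each of the infinitely many nodes with $q_i>q$ is adjacent to $n-o_P(n)$ nodes as soon as $b<I(q_i)$ and $\kappa\ge\#\{j:q_j\ge q_i\}$.
\end{remark}

\subsection{The largest hub}

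\begin{theorem}\label{th:hub}
Let $b_c<b<\infty$, and let $i_n^*$ be a node of maximum degree. Then
\[
\frac1\alpha\ln\max_{i\le n}D_i\toP\max(\hf,\hl)<b.
\]
Moreover:
\begin{itemize}
\item[a)] if $\hf>\hl$, then w.h.p.\ $i_n^*$ belongs to the finite set $\mathcal H$;
\item[b)] if $\hf<\hl$, the total variation distance between the law of $i_n^*$ and the uniform law on $\{1,\dots,n\}$ tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
For small $\delta$, Lemma~\ref{lem:thr} gives $\G(\theta_+)\subseteq\G(\theta_n)\subseteq\G(\theta_-)$ w.h.p. By Lemma~\ref{lem:late}, the largest degree of a late node has exponent $\hl$. By Lemma~\ref{lem:early}, the early nodes have exponent at most $\max(\hf,0)+C\sqrt\delta$. If $\hf>0$ and $\delta$ is small, the same lemma shows that the nodes of $\mathcal H$ have exponent $\hf$, and that the exponents of the other early nodes are bounded away from $\hf$. As $\delta$ is arbitrary, the limit and a) follow.

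In case b), the early nodes have degree $o_P(y_n)$ for small $\delta$, with $y_n$ as in Lemma~\ref{lem:late}. The variables $\lambda(Y_i)/y_n$, $i>N$, are i.i.d., and $nA(uy_n)\to u^{-t_*}$. As a point process on $(0,\infty]$ they therefore converge to a Poisson process with mean number $u^{-t_*}$ of points above $u$. The two largest points of this process are almost surely distinct. By Lemma~\ref{lem:late}, w.h.p.\ $i_n^*$ is the unique late node that maximizes $\lambda(Y_i)$. With ties broken at random, that maximizer is uniform among the late nodes, and $N=o(n)$.
\end{proof}

\begin{remark}
In case b), the strong law of large numbers shows that the fitness of the largest hub converges in distribution to $R_1$. The hub owes its degree to the attributes it happened to draw.
\end{remark}

\subsection{The degree distribution}

Let $X_d$ be the number of nodes of degree larger than $d$, so that $X_0$ counts the non-isolated nodes.

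\begin{theorem}\label{th:deg}
Let $b_c<b\le\infty$. Then
\[
\frac1\alpha\ln\frac{X_0}n\toP-\min(J,\,b-\hf)<0.
\]
Moreover:
\begin{itemize}
\item[a)] if $\hf+J<b$, which always holds for $b=\infty$, then for every $d\ge1$
\[
\frac{\#\{i\le n:D_i=d\}}{X_0}\toP\frac{\tau\,\Gamma(d-\tau)}{\Gamma(1-\tau)\,d!},
\]
where $\tau\in(0,1)$ is given by Lemma~\ref{lem:var};
\item[b)] if $\hf+J>b$, then all but $o_P(X_0)$ of the non-isolated nodes have all their neighbors in the finite set $\mathcal H$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $n_0=nA(1)=ne^{-\alpha(J+o(1))}$, which tends to infinity because $J<b$. Let $\theta$ be $\theta_-$ or $\theta_+$. Let $\widetilde X_d$ count the late nodes with more than $d$ late neighbors in $\widetilde\G(\theta)$. We first prove that
\begin{equation}\label{eq:count}
\frac{\widetilde X_d}{n_0}\toP\int_0^\infty P(\mathrm{Poi}(y)>d)\,\tau y^{-\tau-1}\,dy=\frac{\Gamma(d+1-\tau)}{d!}.
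\end{equation}
The value of the integral follows from an integration by parts.

\emph{Truncation.} Let $\tau'=(1+\tau)/2$. There is $\zeta>0$ such that, for large $n$, we have $A(y/2)\le2^{\tau'}A(y)$ for all $y\in[e^{-\zeta\alpha},1]$. Otherwise we could build a sequence $y_n=e^{o(\alpha)}$ that contradicts Proposition~\ref{prop:tail}. Summing over dyadic intervals gives
\[
\pi[\lambda;\ e^{-\zeta\alpha}<\lambda\le\epsilon]\le C\epsilon^{1-\tau'}A(1).
\]
By \eqref{eq:mom}, we also have
\[
\pi[\lambda;\ \lambda\le e^{-\zeta\alpha}]\le e^{-(1-\tau)\zeta\alpha}\,\pi[\bar\lambda_{s_0}^\tau]=o(A(1)).
\]
Given $Y_i$, node $i$ has a late neighbor with probability at most $(1+o(1))\lambda(Y_i)$. Finally, $A(1/\epsilon)\sim\epsilon^\tau A(1)$. So the nodes with $\lambda(Y_i)$ outside the window $(\epsilon,1/\epsilon]$ contribute at most $C(\epsilon^{1-\tau'}+\epsilon^\tau)+o(1)$ to the mean of $\widetilde X_d/n_0$.

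\emph{First moment.} Given $Y_i$ with $\lambda(Y_i)$ in the window, the number of late neighbors of $i$ is uniformly close in law to Poi$(\lambda(Y_i))$. By Proposition~\ref{prop:tail}, the mean contribution of the window to $\widetilde X_d/n_0$ converges to the integral in \eqref{eq:count} restricted to the window.

\emph{Second moment.} Condition two given late nodes to lie in the window, and call their rows $Y,Y'$. By \eqref{eq:gibbs}, their joint law has density at most $e^{o(\alpha)}$ with respect to $\pi_{\tau,s_0}\otimes\pi_{\tau,s_0}$. Hence every event that is exponentially unlikely for the latter measure is still unlikely. Write $\sigma=\sigma_{\tau,s_0}(p)$ and $g_s=g_s(p)$. Bernstein's inequality gives
\begin{gather*}
\alpha^{-1}\,Y\cdot Y'\toP\mu[\sigma^2],\\
\alpha^{-1}\sum_kg_{s_0(Y_k+Y'_k)/2}(p_k)\toP\mu\bigl[\sigma^2g_{s_0}+2\sigma(1-\sigma)g_{s_0/2}\bigr].
\end{gather*}
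For $0<p<1$ we have $\tau g_{s_0}<s_0$, so $\sigma$ is smaller than $\partial_sg_s|_{s=s_0}=pe^{s_0}/(1-p+pe^{s_0})$. By \eqref{eq:kkt}, the first limit is therefore smaller than $\Lambda_{\tau,s_0}'(s_0)\le x$. Hence the two nodes are adjacent with vanishing probability.

Since $2g_{s_0/2}<g_{s_0}$ for $0<p<1$, the second limit is smaller than $\mu[\sigma g_{s_0}]=a(s_0)$. By \eqref{eq:phi}, the conditional mean number of common late neighbors is at most
\[
ne^{-s_0\theta}\exp\Bigl\{\sum_kg_{s_0(Y_k+Y_k')/2}(p_k)\Bigr\}\toP0.
\]
Given $Y,Y'$, the other late nodes attach to the two nodes independently of one another. The two degrees are therefore asymptotically independent Poisson variables with means $\lambda(Y)$ and $\lambda(Y')$. Thus the second moment of the contribution of the window is asymptotic to the square of its mean. Chebyshev's inequality, followed by $\epsilon\downarrow0$, proves \eqref{eq:count}.

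\emph{Back to the network.} Apply \eqref{eq:B1} at $(\tau,s_0)$ with $r=L=1$. The mean number of late nodes with $B_i\ge1$ is at most $N^{-\tau/4}e^{o(\alpha)}n_0=o(n_0)$. So \eqref{eq:count} also holds for the subgraphs of $\G(\theta_\pm)$ induced by the late nodes. By Lemma~\ref{lem:thr} and monotonicity, it holds for the corresponding subgraph of $\G(\theta_n)$.

By Lemma~\ref{lem:early}, the number of early nodes and of their neighbors has exponent at most $\max(\hf,0)+C\sqrt\delta$, and at least $\hf$ if $\hf>\delta$. Since $\delta$ is arbitrary and $J<b$, the limit for $X_0$ follows.

In case a), this number is $o_P(n_0)$ for small $\delta$. Hence $X_d/n_0\toP\Gamma(d+1-\tau)/d!$ for every $d$, and the claim follows by taking $(X_{d-1}-X_d)/X_0$.

In case b) we have $\hf>b-J>0$, and $X_0$ has exponent $\hf$. A node with a neighbor outside $\mathcal H$ is early, or is adjacent to an early node outside $\mathcal H$, or is a late node with a late neighbor. For small $\delta$, each of these three classes has exponent smaller than $\hf$.
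\end{proof}

\begin{remark}
The value $b_c$ is also the threshold for a giant component. For $b>b_c$, only $o_P(n)$ nodes are non-isolated. For $b<b_c$, a node of linear degree creates a component of linear size. If $b<b_c$ and $\kappa$ is at least the number of nodes of maximal score, then almost all pairs of nodes are at distance two.
\end{remark}

\begin{remark}
The exponent $1+\tau\in(1,2)$ describes fixed degrees in the limit $n\to\infty$. At the scale $e^{\alpha\hl}$ the corresponding exponent of the expected degree is $1+t_*>2$, by Proposition~\ref{prop:tail}. A fit of the upper tail at finite $n$ need not return $1+\tau$, and we make no claim about the numerical exponents reported in~\cite{BCM}.
\end{remark}

\section{Conclusions}\label{sec:concl}

In the model of~\cite{BCM} the fitness never enters the edge probabilities, yet it can determine the global shape of the graph. With non-constant fitness and $\alpha$ of order $\ln n$, the largest hub is chosen by luck when $\alpha/\ln n$ is small, and the non-isolated nodes then follow a Sibuya law. When $\alpha/\ln n$ is slightly below $1/b_c$, the hub is chosen by the fitness sequence but has sublinear degree. Above $1/b_c$, finitely many nodes take a positive fraction of the edges. With constant fitness only the first of these phases exists on this scale.

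Several questions remain open. We have not treated the boundary cases $b=I(q_i)$ for the degree of node $i$, $\hf=\hl$ for the location of the hub, and $\hf+J=b$ for the degree law. We have not shown that $\hf-\hl$ and $\hf+J-b$ change sign only once as $b$ varies. The components and distances among the non-isolated nodes for $b>b_c$ are also undetermined. Finally, our proofs do not cover the step function $K=\infty$, general feature/feature influence matrices, or the mixed models of~\cite{BCM}.

\end{document}
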